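# A SHARP RANK THRESHOLD FOR EXACT PENALIZATION OF THE NEAREST LOW-RANK CORRELATION MATRIX PROBLEM WITH PRESCRIBED ZEROS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Qi replaced the rank constraint in the nearest low-rank correlation matrix problem by a bilinear equation and treated it with an augmented Lagrangian. We study how far this approach extends when some correlations are required to be zero. For a rank bound $r\ge3$ and at most $\Delta$ prescribed zeros per row, we prove that the globally minimized augmented Lagrangian is exact on all feasible instances if and only if $r\ge 2\Delta-1$. In this range we give an explicit multiplier, although a Lipschitz error bound need not hold. For $m\ge1$ and $3\le r\le 2\Delta-6m-3$, we construct a zero pattern and an open set of inputs for which no global minimizer is a stationary point of the reformulation. On these inputs, approximating the optimal value within $\epsilon$ by the augmented Lagrangian requires parameters of order at least $\epsilon^{-(2^m-1)}$.

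**Key words.** low-rank correlation matrix, prescribed zeros, exact penalty, stationary point, error bound, orthogonal representation

**AMS subject classifications.** 90C22, 90C26, 90C46

## 1. Introduction.

This paper concerns the limits of multiplier and penalty methods for the problem

$$\begin{array}{ll}\min\limits_{X\in\mathcal S^n}& f(X):=\frac12\|X-C\|^2\\ \text{s.t.}&\operatorname{diag}(X)=e,\ X\succeq0,\\ &X_{ij}=0\quad(ij\in E),\\ &\operatorname{rank}(X)\le r.\end{array}\tag{1}$$

Here $\mathcal S^n$ is the space of real symmetric matrices with the Frobenius norm, $C\in\mathcal S^n$ is the input, $e$ is the all-ones vector, and $r<n$. The *zero pattern* is a graph $G$ on $\{1,\dots,n\}$ with edge set $E$. We write $\mathcal C$ for the convex set defined by all constraints except the last, $\mathcal F$ for the feasible set, and $f^*$ for the optimal value. If $G$ has maximum degree at most $\Delta$ and $r\ge\Delta+1$, then $\mathcal F\ne\emptyset$: color $G$ greedily and give each color its own coordinate vector.

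Problem (1) was studied by Simon and Abell [12]. For $E=\emptyset$, Li and Qi [7] introduced the reformulation

$$\begin{array}{ll}\min\limits_{X,U}& f(X)\\ \text{s.t.}&X\in\mathcal C,\quad \langle X,U\rangle=n,\\ &U\in\mathcal U:=\{U: 0\preceq U\preceq I,\ \langle I,U\rangle=r\},\end{array}\tag{2}$$

which remains equivalent to (1) for every $E$. Their method alternates between updating $U$ and minimizing

$$L_{(U,\mu,c)}(X):=f(X)-\mu\big(\langle X,U\rangle-n\big)+\frac c2\big(\langle X,U\rangle-n\big)^2$$

over $\mathcal C$. For $E=\emptyset$ they prove that a limit of the iterates is stationary if the subproblem multipliers converge along the same subsequence [7, Thm. 3.2]. They also apply the method with prescribed zeros and report good numerical results, without a convergence theorem for that case [7, sect. 5.4(f)]. As a possible improvement they propose minimizing over both $X$ and $U$ [7, (R4)].

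We study what this joint minimization achieves when it is carried out globally. For $X\in\mathcal C$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, Ky Fan's maximum principle gives

$$p(X):=\sum_{i>r}\lambda_i=\min_{U\in\mathcal U}\big(n-\langle X,U\rangle\big).$$

Hence, for $\mu,c\ge0$,

$$L^*(\mu,c):=\min_{X\in\mathcal C,\,U\in\mathcal U}L_{(U,\mu,c)}(X)=\min_{X\in\mathcal C}\Big\{f(X)+\mu p(X)+\frac c2p(X)^2\Big\}\le f^*.\tag{3}$$

We call the augmented Lagrangian *exact* if $L^*(\mu,c)=f^*$ for some finite $\mu,c\ge0$.

The penalty $p$ was introduced by Gao and Sun [4] for a model that allows prescribed entries. Bi and Pan [2, Prop. 2.3 and Thm. 3.1] proved its exactness for $E=\emptyset$ from the error bound $\operatorname{dist}(X,\mathcal F)\le(1+2n)p(X)$. Qian, Pan, and Liu [10] gave criteria for such Lipschitz bounds over more general sets and again deduced exactness. This route does not cover (1), because a single 4-cycle can destroy the Lipschitz bound at any rank $r\ge3$; see (R1) below. Our first result determines when exactness nevertheless holds. Stationary points are defined in section 2.

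THEOREM 1.1. *Let $r\ge3$ and $\Delta\ge0$ be integers.*

(i) *Suppose $r\ge2\Delta-1$. For every $G$ of maximum degree at most $\Delta$ and every $C\in\mathcal S^n$, we have $L^*(\mu,c)=f^*$ whenever $c\ge0$ and*

$$\mu\ge\mu^*:=(24\Delta+3)\,n\,\big(1+\max_{i,j}|C_{ij}|\big).$$

*For $\mu>\mu^*$, problems* (1) *and* (3) *have the same global minimizers $X$. Every local minimizer of* (1) *is stationary.*

(ii) *Suppose $r\le2\Delta-2$. There are a bipartite graph $G$ of maximum degree at most $\Delta$ and a positive definite $C\in\mathcal C$ such that $\mathcal F\neq\emptyset$ and $L^*(\mu,c)<f^*$ for all $\mu,c\ge0$.*

Guaranteeing exactness thus takes about twice the rank needed to guarantee feasibility. A little further below the threshold, the multipliers themselves can fail to exist.

THEOREM 1.2. *Let $m\ge1$ and $3\le r\le2\Delta-6m-3$. There are a bipartite graph $G$ on $n=r+6m+3$ vertices, of maximum degree at most $\Delta$, and an open set $\mathcal O\subset\mathcal S^n$ containing a positive definite matrix of $\mathcal C$, such that $\mathcal F\ne\emptyset$ and the following hold for every $C\in\mathcal O$.*

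(i) *No global minimizer of* (1) *is stationary.*

(ii) *There is $\kappa>0$, depending on the instance, such that for all $\mu,c\ge0$ and every global minimizer $X_{\mu,c}$ of* (3),

$$\min\big\{f^*-L^*(\mu,c),\ \operatorname{dist}(X_{\mu,c},\mathcal F)\big\}\ge\kappa\,(1+\mu+c)^{-1/(2^m-1)}.$$

For example, $\Delta=12m+6$ and $r=3\Delta/2$ give an exponent that is exponentially small in $n$, at a rank for which every pattern of that degree is feasible. Since (3) is a global minimum over both variables, these lower bounds do not arise from an imperfect $U$-update or inner solver.

The matrices in $\mathcal F$ are Gram matrices of orthonormal representations of the complement of $G$ [8]. The associated varieties have been studied algebraically by Conca and Welker [3], who give nonradical examples, and by Kapon [5]. The closest result we know is [5, Thm. A, sect. 3.1]: for a $k$-degenerate graph, the variety has the expected dimension when $r\ge\Delta+k-1$, and complete bipartite graphs show that this is sharp. For $k=\Delta$ this is the number in Theorem 1.1. That result does not address penalties or multipliers, and we do not use it.

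Section 2 collects two preliminary facts. Section 3 proves Theorem 1.1(i). Section 4 proves Theorem 1.1(ii) for $r\ge4$. Section 5 proves Theorem 1.2 and settles the remaining case $r=3$. Section 6 lists two open questions.

Notation: $|\cdot|$ is the Euclidean norm of a vector, and $N(i)$ is the set of neighbors of $i$. A *configuration* for $X$ is a matrix $V$ with $X=VV^T$; its rows are the vectors of the vertices. We let $\mathcal L$ be the space of symmetric matrices vanishing on the diagonal and on $E$, so that differences of elements of $\mathcal C$ lie in $\mathcal L$. We write $\mathcal C_G$ and $\mathcal F_G$ when the graph must be named. Constants in $O(\cdot)$ may depend on the instance.

## 2. Preliminaries.

**2.1. Stationary points of (2).** We call $X\in\mathcal F$ *stationary* if there is $U\in\mathcal U$ with $\langle X,U\rangle=n$ such that $(X,U)$ satisfies the KKT conditions of (2):

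$$\begin{cases}S:=X-C-\operatorname{Diag}(y)-\Omega-\mu U\succeq0,& \langle X,S\rangle=0,\\ R\succeq0,& \langle I-U,R\rangle=0,\\ R-\mu X-\nu I\succeq0,& \langle U,R-\mu X-\nu I\rangle=0.\end{cases}\tag{4}$$

Here $y\in\mathbb R^n$, $\mu,\nu\in\mathbb R$, and $R,\Omega\in\mathcal S^n$, with $\Omega$ supported on $E$. For $E=\emptyset$ this is the system [7, (11)].

LEMMA 2.1. *Let $X\in\mathcal F$.*

(i) *If $X$ minimizes $f-\mu\langle\cdot,U\rangle$ over $\mathcal C$ for some $\mu\ge0$ and $U\in\mathcal U$ with $\langle X,U\rangle=n$, then $X$ is stationary. This applies in particular if $X$ minimizes $f+\mu p$ over $\mathcal C$.*

(ii) *If $X=V_0V_0^T$ is stationary and $X_\theta=V_\theta V_\theta^T\in\mathcal C$ with $V_\theta=V_0+O(\theta)$, then $f(X_\theta)\ge f(X)-O(\theta^2)$.*

*Proof.* (i) The minimization is convex, and $I$ is a Slater point. This gives the first line of (4). The other two hold with $\nu=0$ and $R=\mu X$. If $X$ minimizes $f+\mu p$, let $U$ be a rank-$r$ orthogonal projector whose range contains that of $X$. Then, for $Y\in\mathcal C$,

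$$f(Y)+\mu(n-\langle Y,U\rangle)\ge f(Y)+\mu p(Y)\ge f(X),$$

with equality at $Y=X$.

(ii) The matrices $S$ and $I-U$ are positive semidefinite and orthogonal to $X$, so both annihilate $V_0$. Since $X_\theta-X\in\mathcal L$,

$$\begin{aligned}\langle X-C,X_\theta-X\rangle&=\langle S-\mu(I-U),X_\theta-X\rangle\\&=\langle S-\mu(I-U),(V_\theta-V_0)(V_\theta-V_0)^T\rangle=O(\theta^2).\end{aligned}$$

The claim follows from the convexity of $f$. □

**2.2. Estimating the penalty.** If $X\in\mathcal C$ is the Gram matrix of vectors $v_i=(a_i,t_i)$ with $a_i\in\mathbb R^r$, then

$$p(X)\le\sum_i|t_i|^2.\tag{5}$$

Indeed, $X$ has the same nonzero eigenvalues as $\sum_iv_iv_i^T$, and the trace of the leading $r\times r$ block of the latter matrix is at most the sum of its $r$ largest eigenvalues. Equality holds in (5) for the configuration obtained from an ordered eigenvalue decomposition of $X$.

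## 3. Exactness above the threshold.

In this section $G$ has maximum degree at most $\Delta$ and $r\ge\max\{3,2\Delta-1\}$. In particular $r\ge\Delta+1$. Put $K:=n(1+\max_{i,j}|C_{ij}|)$. For any correlation matrix $Y$, each row of $Y-C$ has $\ell_1$-norm at most $K$.

**3.1. Penalizing the zeros instead of the rank.** We first keep the rank constraint and relax the zeros. A violated zero will produce a direction of negative curvature, in the spirit of the concave penalties of integer programming [11].

PROPOSITION 3.1. *Every global minimizer of*

$$\Phi(Y):=f(Y)+16K\sum_{ij\in E}|Y_{ij}|$$

*over the correlation matrices of rank at most $r$ lies in $\mathcal F$. Consequently, the minimum equals $f^*$.*

*Proof.* A minimizer $Y$ exists by compactness. Write it as the Gram matrix of unit vectors $u_1,\dots,u_n\in\mathbb R^r$, and put $w_i:=\sum_{k\in N(i)}|Y_{ik}|$.

We begin by bounding $w_i$. Replace $u_i$ by a unit vector orthogonal to all $u_k$ with $k\in N(i)$, and call the new Gram matrix $Y'$. Choose the sign of this vector so that $\sum_{k\ne i}Y'_{ik}C_{ik}\ge0$. Then

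$$f(Y')-f(Y)\le\sum_{k\ne i}\big((Y'_{ik})^2+2|Y_{ik}C_{ik}|\big)\le2K.$$

The penalty drops by $16Kw_i$, so $w_i\le1/8$ for all $i$.

Now suppose that $\varepsilon:=|Y_{ij}|>0$ for an edge $ij$, and let $\sigma$ be the sign of $Y_{ij}$. The set $(N(i)\cup N(j))\setminus\{i,j\}$ has at most $2\Delta-2<r$ elements. Choose a unit vector $x$ orthogonal to all of their vectors. Put

$$\alpha:=\langle x,u_i\rangle,\qquad\beta:=\sigma\langle x,u_j\rangle,$$

$$g_\alpha(s):=(1+2\alpha s+s^2)^{-1/2}=1-\alpha s+\tfrac12(3\alpha^2-1)s^2+O(s^3).$$

Replace $u_i$ and $u_j$ by the unit vectors $g_\alpha(s)(u_i+sx)$ and $g_\beta(t)(u_j+\sigma tx)$. For small $s,t$, the sum of $|Y_{kl}|$ over the edges meeting $\{i,j\}$ becomes

$$P(s,t)=(w_i-\varepsilon)g_\alpha(s)+(w_j-\varepsilon)g_\beta(t)+g_\alpha(s)g_\beta(t)(\varepsilon+\beta s+\alpha t+st).$$

Thus $\Phi$ is a smooth function of $(s,t)$ near the origin, where it has a minimum.

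At the origin, $\partial_sP=\beta-\alpha w_i$. Also $|\partial_sf|\le2K$, because $u_i$ moves with speed $|x-\alpha u_i|\le1$. Hence $|\beta-\alpha w_i|\le1/8$, which gives $|\beta|\le1/4$. By symmetry $|\alpha|\le1/4$.

Consider the line $t=-s$. The coefficient of $s^2$ in $P(s,-s)$ is

$$\tfrac12w_i(3\alpha^2-1)+\tfrac12w_j(3\beta^2-1)-\alpha\beta\varepsilon+(\beta-\alpha)^2-1\le\tfrac1{128}+\tfrac14-1<-\tfrac12 .$$

So the second derivative of the penalty term along this line is less than $-16K$.

It remains to bound the second derivative of $f$. At $s=0$, the acceleration of $u_i$ is $(3\alpha^2-1)u_i-2\alpha x$, which has norm at most 2. The same bound holds for $u_j$. Therefore $|\dot Y_{kl}|\le1$ and $|\ddot Y_{kl}|\le2$ if exactly one of $k,l$ belongs to $\{i,j\}$, while $|\dot Y_{ij}|\le2$ and $|\ddot Y_{ij}|\le6$. All other entries are constant. It follows that

$$\ddot f=\|\dot Y\|^2+\langle Y-C,\ddot Y\rangle\le4n+12K\le16K.$$

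Thus $\ddot\Phi<0$, contradicting minimality. □

**3.2. Proof of Theorem 1.1(i).** Let $X\in\mathcal C$, and take a configuration $(a_i,t_i)$ with equality in (5). Put $\tau_i:=|t_i|^2$ and choose unit vectors $u_i$ with $a_i=|a_i|u_i$. Their Gram matrix $Y$ is the modified principal component approximation used in [7, sect. 5.2]. We have $X_{ik}=|a_i||a_k|Y_{ik}+\langle t_i,t_k\rangle$ and $|a_i||a_k|\ge(1-\tau_i)(1-\tau_k)$. Therefore

$$|X_{ik}-Y_{ik}|\le\tfrac32(\tau_i+\tau_k).\tag{6}$$

Summing this estimate gives

$$f(Y)-f(X)\le\langle Y-C,Y-X\rangle\le3Kp(X),\qquad\sum_{ij\in E}|Y_{ij}|\le\tfrac32\Delta\,p(X).$$

By Proposition 3.1,

$$f^*\le\Phi(Y)\le f(X)+\mu^*p(X)\qquad\text{for all }X\in\mathcal C.\tag{7}$$

This proves $L^*(\mu,c)=f^*$ for $\mu\ge\mu^*$. If $\mu>\mu^*$, it also forces $p(X)=0$ at every minimizer of (3), so the two sets of minimizers coincide.

Finally, let $\overline X$ be a local minimizer of (1), and put $C':=\overline X+t(C-\overline X)$. Up to a constant,

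$$\tfrac12\|X-C'\|^2=tf(X)+\tfrac{1-t}2\|X-\overline X\|^2.$$

Since $\mathcal F$ is compact, $\overline X$ is a global minimizer for the input $C'$ when $t>0$ is small. By (7) and Lemma 2.1(i), it is stationary for $C'$. As $\overline X-C'=t(\overline X-C)$, dividing all multipliers by $t$ shows that it is stationary for $C$. □

Taking $C=X$ in (7) gives an error bound.

COROLLARY 3.2. *If $G$ has maximum degree at most $\Delta$ and $r\ge\max\{3,2\Delta-1\}$, then*

$$\operatorname{dist}(X,\mathcal F)\le\sqrt{12(8\Delta+1)\,n\,p(X)}\qquad\text{for all }X\in\mathcal C.$$

(R1) The exponent $1/2$ cannot be raised for any $r\ge3$, even when $\Delta=2$. Let $G$ be a 4-cycle together with $r-2$ isolated vertices. Write the vectors of the two sides of the cycle as $s\pm a$ and $t\pm b$, and the others as $g_3,\dots,g_r$. The constraints force $s,a,t,b$ to be mutually orthogonal. Using the standard basis of $\mathbb R^{r+1}$, define $X_\theta\in\mathcal C$ by $g_l=e_l$ and

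$$s=\sqrt{1-2\theta^2}\,e_1,\quad t=\sqrt{1-2\theta^2}\,e_2,\quad a=\theta(e_3+e_{r+1}),\quad b=\theta(e_3-e_{r+1}).$$

Then $p(X_\theta)\le4\theta^2$ by (5). For $X\in\mathcal F$ at a small distance $d$ from $X_0$, the vectors $s,t,g_3,\dots,g_r$ form a basis of $\mathbb R^r$ with Gram matrix $I+O(d)$. Expanding $\langle a,b\rangle=0$ in this basis gives $\sum_l\langle a,g_l\rangle\langle b,g_l\rangle=O(d^3)$. This sum is a quadratic form in $X-X_0$, and it equals $\theta^2$ at $X_\theta$. Hence $\operatorname{dist}(X_\theta,\mathcal F)$ is at least a positive multiple of $\theta$.

## 4. Failure of exactness below the threshold.

Let $r\ge4$. Let $H$ be the complete bipartite graph with sides

$$\{u,u',g_1,\dots,g_{\lfloor r/2\rfloor-1}\}\qquad\text{and}\qquad\{v,v',h_1,\dots,h_{\lceil r/2\rceil-1}\},$$

with the single edge $g_1h_1$ removed. Its maximum degree is at most $\lceil r/2\rceil+1$, which is at most $\Delta$ when $r\le2\Delta-2$. We use the same letter for a vertex and its vector.

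Near a suitable point, $\mathcal F_H$ satisfies $xyz=0$ to leading order, for three affine coordinates $x,y,z$. A quadratic objective can be positive on the three coordinate planes and negative in a direction between them. Moving in that direction gains a second-order amount and costs only a third-order penalty. We first construct such an objective and then realize it as a Frobenius distance.

**4.1. A cubic singularity.** For a given $\overline X\in\mathcal F_H$, consider functions on $\mathcal C_H$ of the form

$$\psi(X)=\langle W_0,X-\overline X\rangle+\sum_j\omega_j\Big(\sqrt{\xi_j^TX\xi_j}-R_j\Big)^2,\qquad R_j:=\sqrt{\xi_j^T\overline X\xi_j}>0,\tag{8}$$

where the sum is finite and $\omega_j>0$. Note that $\sqrt{\xi^TX\xi}=|V^T\xi|$ is the length of a linear combination of the vectors of $X$.

LEMMA 4.1. *There are $\overline X\in\mathcal F_H$, a function $\psi$ of the form* (8), *and matrices $X_\theta=V_\theta V_\theta^T\in\mathcal C_H$ for small $\theta\ge0$, with $X_0=\overline X$, such that*

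(i) *$\psi\ge0$ on $\mathcal F_H$;*

(ii) *$V_\theta$ has $r+1$ columns, $V_\theta=V_0+O(\theta)$, and its last column is $O(\theta^{3/2})$;*

(iii) *$\psi(X_\theta)=-4\theta^2+O(\theta^3)$.*

*Proof.* Write $u=s+a$, $u'=s-a$, $v=t+b$, and $v'=t-b$. Then $s,a,t,b$ are mutually orthogonal, $|s|^2=1-|a|^2$, and $|t|^2=1-|b|^2$. Put

$$x:=\langle a,g_1\rangle,\qquad y:=\langle b,h_1\rangle,\qquad z:=\langle g_1,h_1\rangle.$$

Let $\mathcal P$ consist of the pairs $\{s,g_1\}$ and $\{t,h_1\}$, together with all pairs of distinct vertices on the same side that contain some $g_i$ or $h_i$ with $i\ge2$. Let $\zeta$ be the vector of the inner products of these pairs. The quantities $x,y,z,\zeta,|a|^2,|b|^2$ are affine coordinates for $X\in\mathcal C_H$.

Let $\overline X$ be the point where all these coordinates vanish. There $a=b=0$, and the $r$ vectors $s,t,g_i,h_i$ are orthonormal, so $\overline X\in\mathcal F_H$. Put $d:=\|X-\overline X\|$ and define

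$$\begin{aligned}\psi_0&:=5\big(|g_1+2h_1-3a|-\sqrt5\big)^2+5\big(|h_1+2g_1-3b|-\sqrt5\big)^2-3|a|^2-3|b|^2,\\ \psi_1&:=(|s|-1)^2+(|t|-1)^2+\sum_{\{w,w'\}\in\mathcal P}\big(|w+w'|-\sqrt2\big)^2.\end{aligned}$$

For every $\omega>0$, the function $\psi:=\psi_0+\omega\psi_1$ has the form (8). We have

$$|g_1+2h_1-3a|^2=5+2(2z-3x)+9|a|^2,$$

and similarly for the second term of $\psi_0$. Whenever $|a|^2+|b|^2=O(d^2)$, expanding the square roots gives

$$\begin{aligned}\psi_0&=(2z-3x)^2+(2z-3y)^2-3|a|^2-3|b|^2+O(d^3),\\ \psi_1&=\tfrac12|\zeta|^2+O(d^3).\end{aligned}\tag{9}$$

We prove (i) first near $\overline X$. Let $X\in\mathcal F_H$ with $d$ small, and take its vectors in $\mathbb R^r$. The vectors $s,t,g_i,h_i$ form a basis with Gram matrix $\Gamma=I+O(d)$. Let $\alpha$ and $\beta$ list the inner products of $a$ and $b$ with this basis. Both are $O(d)$. The vector $\alpha$ is supported on the $g$-positions, and $\beta$ on the $h$-positions. For $i\ge2$, the entries $\langle a,g_i\rangle$ and $\langle b,h_i\rangle$ are half-differences of entries of $\zeta$. Hence

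$$|a|^2+|b|^2=\alpha^T\Gamma^{-1}\alpha+\beta^T\Gamma^{-1}\beta\le x^2+y^2+|\zeta|^2+O(d^3).\tag{10}$$

In particular (9) applies, and $x^2+y^2+z^2+|\zeta|^2$ is at least a positive multiple of $d^2$.

The only possibly nonzero entry in the $(g,h)$-block of $\Gamma$ is $z$. Since $\Gamma^{-1}=I-(\Gamma-I)+O(d^2)$,

$$0=\langle a,b\rangle=\alpha^T\Gamma^{-1}\beta=-xyz+O(d^4).\tag{11}$$

So $(x,y,z)$ lies within $O(d^{4/3})$ of a coordinate plane. By (9) and (10),

$$\psi_0+8\psi_1\ge q(x,y,z)+|\zeta|^2-O(d^3),\qquad q:=6(x-z)^2+6(y-z)^2-4z^2.$$

The restrictions of $q$ to the three coordinate planes are

$$2z^2+6(y-z)^2,\qquad 2z^2+6(x-z)^2,\qquad 6x^2+6y^2,$$

and each is positive definite. Therefore $\psi_0+8\psi_1\ge\kappa_0d^2-O(d^{7/3})$ for some $\kappa_0>0$. This is nonnegative on a relatively open neighborhood $\mathcal N$ of $\overline X$ in $\mathcal F_H$.

To pass to all of $\mathcal F_H$, observe that $\psi_1=0$ forces $a=b=0$ and $\zeta=0$. In that case $\psi_0=10(\sqrt{5+4z}-\sqrt5)^2$, which is positive unless $X=\overline X$. Thus $\psi_1$ is bounded away from zero on the compact set $\{X\in\mathcal F_H\setminus\mathcal N:\psi_0(X)\le0\}$. Fixing a large enough $\omega\ge8$ proves (i).

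For the curve, let $\bar s,\bar t,\bar g_i,\bar h_i$ be an orthonormal basis of $\mathbb R^r\subset\mathbb R^{r+1}$, and put $\eta:=\theta\sqrt{\sin\theta}$. Keep $g_i=\bar g_i$ for all $i$ and $h_i=\bar h_i$ for $i\ge2$, and set

$$\begin{aligned}h_1&=\sin\theta\,\bar g_1+\cos\theta\,\bar h_1,\\ a&=\theta(\cos\theta\,\bar g_1-\sin\theta\,\bar h_1)+\eta e_{r+1},& s&=\sqrt{1-\theta^2-\eta^2}\ \bar s,\\ b&=\theta\,\bar h_1+\eta e_{r+1},& t&=\sqrt{1-\theta^2-\eta^2}\ \bar t.\end{aligned}$$

Then $\langle a,h_1\rangle=\langle b,g_1\rangle=0$ and $\langle a,b\rangle=-\theta^2\sin\theta+\eta^2=0$. The remaining constraints are immediate, so $X_\theta\in\mathcal C_H$ and (ii) holds. Along the curve,

$$x=y=\theta\cos\theta,\qquad z=\sin\theta,\qquad\zeta=0,\qquad|a|^2=|b|^2=\theta^2+\eta^2.$$

Substituting these values into (9) gives (iii). □

(R2) Here $p(X_\theta)=O(\theta^3)$ by (5), while (11) shows that $\operatorname{dist}(X_\theta,\mathcal F_H)$ is at least a positive multiple of $\theta$. For $r\ge4$, the condition $r\ge2\Delta-1$ is therefore also necessary for a square-root error bound to hold for all feasible patterns of maximum degree at most $\Delta$.

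**4.2. Proof of Theorem 1.1(ii) for $r\ge4$.** We enlarge $H$ by two groups of isolated vertices. The first makes $\psi$ affine. The second neutralizes the term $\frac12\|X\|^2$ in $f$, using the familiar fact that tight frames minimize this term [1].

First add one vertex, with unit vector $y_j$, for each term of the sum in (8). Let $X_H=VV^T$ denote the part of the enlarged Gram matrix $X$ indexed by $H$. The function

$$\ell(X):=\langle W_0,X_H-\overline X\rangle+\sum_j\omega_j\,|V^T\xi_j-R_jy_j|^2$$

is affine in $X$. It satisfies $\ell(X)\ge\psi(X_H)$, with equality when $y_j=V^T\xi_j/|V^T\xi_j|$ for all $j$. Extend the curve $V_\theta$ by this choice. Since $R_j>0$, property (ii) of Lemma 4.1 is preserved.

Suppose there are now $n_1$ vectors. For each of them, normalize its projection onto $\mathbb R^r$ and complete the result to an orthonormal basis of $\mathbb R^r$. By the Gram–Schmidt process, the $r-1$ new vectors can be chosen to move by $O(\theta)$. Add all of them as isolated vertices. Let $G$ be the resulting graph, which has $n=rn_1$ vertices, and let $\widehat X_\theta=\widehat V_\theta\widehat V_\theta^T\in\mathcal C_G$ be the extended curve. By construction,

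$$\widehat V_\theta^T\widehat V_\theta=\begin{bmatrix}n_1I_r+O(\theta^3)&O(\theta^{3/2})\\O(\theta^{3/2})&O(\theta^3)\end{bmatrix}.$$

Together with (5) and Lemma 4.1, this gives

$$\|\widehat X_\theta\|^2=\frac{n^2}r+O(\theta^3),\qquad p(\widehat X_\theta)=O(\theta^3),\qquad\ell(\widehat X_\theta)=-4\theta^2+O(\theta^3).\tag{12}$$

On $\mathcal C_G$ we may write $\ell(X)=\langle W,X-\widehat X_0\rangle$ with $W\in\mathcal L$. Fix $\tau>0$ such that $\tau\|\widehat X_\theta-\widehat X_0\|^2\le2\theta^2$ for small $\theta$, and set

$$C:=I+\delta\big(\tau(\widehat X_0-I)-W\big).$$

For small $\delta>0$, this is a positive definite matrix in $\mathcal C_G$, and $\delta\tau<1$. Expanding the squares, we obtain for every $X\in\mathcal C_G$

$$f(X)-f(\widehat X_0)=\frac{1-\delta\tau}2\Big(\|X\|^2-\frac{n^2}r\Big)+\frac{\delta\tau}2\|X-\widehat X_0\|^2+\delta\,\ell(X).\tag{13}$$

If $X\in\mathcal F_G$, then $\|X\|^2\ge n^2/r$, because $X$ has trace $n$ and at most $r$ nonzero eigenvalues. Moreover $X_H\in\mathcal F_H$, so $\ell(X)\ge0$. Hence $\widehat X_0$ is the unique solution of (1). On the other hand, (12) and (13) show that for any fixed $\mu,c\ge0$,

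$$L^*(\mu,c)\le f(\widehat X_\theta)+\mu p(\widehat X_\theta)+\frac c2p(\widehat X_\theta)^2\le f^*-3\delta\theta^2+O(\theta^3).$$

The right-hand side is less than $f^*$ for small $\theta>0$. □

(R3) In this example $C$ can be taken arbitrarily close to $I$. The unique solution of (1) is not even a local minimizer of $f+\mu p+\frac c2p^2$ over $\mathcal C$, for any $\mu,c\ge0$.

## 5. Nonexistence of multipliers.

We now encode the equation $\theta^N=0$, with $N:=2^m$, in a zero pattern. Arithmetic by point–line incidences goes back to von Staudt and underlies Mnëv's universality theorem [9]. Repeated squaring is a standard source of poor error bounds; see Sturm [13]. Two further steps are needed here. We must raise the rank from 3 to $r$ while adding only about $r/2$ to the degree, and we must make the degenerate points globally optimal for an open set of inputs.

**5.1. A configuration in rank three.** The core graph is bipartite, with a set $A$ of $3m+3$ *points* and a set $B$ of $3m+3$ *lines*. Each vertex $i$ carries a vector $z_i(\theta)\in\mathbb R^3$. Put $x_l:=\theta^{2^{l-1}}$ for $1\le l\le m+1$. The points are the coordinate vectors $e_1,e_2,e_3$ and

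$$\alpha_l=(1,x_l,1),\qquad\beta_l=(x_l,x_l,1),\qquad\gamma_l=(x_l,x_l^2,1)\qquad(1\le l\le m).$$

The lines and the edges are listed in Table 1.

TABLE 1. *The lines of the core graph, with $1\le l\le m$.*

| Line | Vector | Adjacent points |
|---|---|---|
| $\ell$ | $(1,0,-1)$ | $e_2,\alpha_1,\dots,\alpha_m$ |
| $\ell'$ | $(1,-1,0)$ | $e_3,\beta_1,\dots,\beta_m$ |
| $h_l$ | $(0,1,-x_l)$ | $e_1,\alpha_l,\beta_l$, and $\gamma_{l-1}$ if $l\ge2$ |
| $g_l$ | $(1,0,-x_l)$ | $e_2,\beta_l,\gamma_l$ |
| $k_l$ | $(-x_l,1,0)$ | $e_3,\alpha_l,\gamma_l$ |
| $h_{m+1}$ | $(0,1,-x_{m+1})$ | $e_1,\gamma_m,e_3$ |

Since $x_{l+1}=x_l^2$, adjacent vectors are orthogonal for all $\theta$, with the one exception

$$\langle e_3,h_{m+1}\rangle=-\theta^N.\tag{14}$$

Let $\bar w_i:=z_i(0)/|z_i(0)|$.

LEMMA 5.1. *Suppose that vectors $w_i\in\mathbb R^3$ are sufficiently close to the $\bar w_i$ and are orthogonal along every edge of the core graph. Then there are an invertible matrix $T$ and scalars $\sigma_i>0$ such that*

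$$w_i=\sigma_iTz_i(0)\quad(i\in A),\qquad w_i=\sigma_iT^{-T}z_i(0)\quad(i\in B).\tag{15}$$

*They can be chosen so that $T=I$ at $w=\bar w$, and $T\to I$ and $\sigma_i\to1/|z_i(0)|$ as $w\to\bar w$.*

*Proof.* Let $T_0$ have columns $w_{e_1},w_{e_2},w_{e_3}$. The edges $e_2\ell$ and $e_3\ell'$ give

$$T_0^Tw_\ell=(a_1,0,-a_3),\qquad T_0^Tw_{\ell'}=(b_1,-b_2,0),$$

where $a_1,a_3,b_1,b_2$ are close to $1/\sqrt2$. Put $T:=T_0\operatorname{Diag}(1,b_1/b_2,a_1/a_3)$. Apply $T^{-1}$ to the points and $T^T$ to the lines. This preserves all point–line inner products and turns the vectors of $e_1,e_2,e_3,\ell,\ell'$ into multiples of those listed above. The vector of $h_1$ is orthogonal to $e_1$, so it is a multiple of $(0,1,-\theta)$ for some small $\theta$.

A nonzero vector in $\mathbb R^3$ is determined up to scale by two independent vectors orthogonal to it. For $l=1,\dots,m$, this determines in turn

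$$\alpha_l\text{ from }\ell,h_l;\qquad\beta_l\text{ from }\ell',h_l;\qquad g_l\text{ from }e_2,\beta_l;$$

$$k_l\text{ from }e_3,\alpha_l;\qquad\gamma_l\text{ from }g_l,k_l;\qquad h_{l+1}\text{ from }e_1,\gamma_l.$$

Each listed pair is independent for every $\theta$. So every transformed vector is a nonzero multiple of $z_i(\theta)$, and (14) forces $\theta=0$. The assertions about $T$ and $\sigma_i$ follow from the formula for $T$ and from (15). □

**5.2. Raising the rank.** Add vertex sets $A'$ and $B'$ of sizes $\lfloor(r-3)/2\rfloor$ and $\lceil(r-3)/2\rceil$. Join every vertex of $A'$ to all of $B\cup B'$, and every vertex of $B'$ to all of $A\cup A'$. The resulting graph $G$ has $n=r+6m+3$ vertices and is bipartite with sides $A\cup A'$ and $B\cup B'$. Its maximum degree is at most $\lceil n/2\rceil$, which is at most $\Delta$ under the hypothesis of Theorem 1.2.

Write $\mathbb R^r=\mathbb R^3\oplus\mathbb R^{A'}\oplus\mathbb R^{B'}$. Give each core vertex the vector $(\bar w_i,0,0)$ and each new vertex its coordinate vector. This defines $\overline X=\overline V\,\overline V^T\in\mathcal F$. Define $M\in\mathcal L$ by

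$$\langle M,X\rangle=X_{\beta_1e_1}-X_{e_3e_1}\qquad(X\in\mathcal S^n).$$

The spectral norm of $M$ is $1/\sqrt2$, and $\langle M,\overline X\rangle=0$.

LEMMA 5.2. *The following hold for $X\in\mathcal F$ with $d:=\|X-\overline X\|$ sufficiently small.*

(i) *$X=VV^T$ for some $V=\overline V+O(d)$.*

(ii) *$\langle M,X\rangle=O(d^2)$.*

(iii) *There is a smooth curve $V_\theta$ such that $X_\theta:=V_\theta V_\theta^T\in\mathcal C$, $X_0=X$, and $p(X_\theta)=O(\theta^N)$. The derivative $D(X)$ of $X_\theta$ at $\theta=0$ satisfies $D(X)\to D(\overline X)$ as $X\to\overline X$, and $\langle M,D(\overline X)\rangle=1$.*

*Proof.* The $r$ vectors indexed by $A'$, $B'$, and $e_1,e_2,e_3$ are orthonormal at $\overline X$. They therefore remain a basis for the vectors of $X$. Orthonormalize them in this order and express all vectors in the resulting basis. The coordinates are smooth functions of the entries of $X$, which proves (i).

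The vectors of $A'$ are orthogonal to those of $B'$. In these coordinates the two sets therefore span $\mathbb R^{A'}$ and $\mathbb R^{B'}$, respectively. Consequently, a point has the form $(w_i,\pi_i,0)$ and a line has the form $(w_j,0,\pi_j)$, with $\pi_i,\pi_j=O(d)$. Their inner product is $\langle w_i,w_j\rangle$, so Lemma 5.1 applies.

Since $z_{\beta_1}(0)=e_3$, the vectors $w_{\beta_1}$ and $w_{e_3}$ are positive multiples of each other. Both have length $1+O(d^2)$. Hence

$$\langle M,X\rangle=\langle w_{\beta_1}-w_{e_3},w_{e_1}\rangle+\langle\pi_{\beta_1}-\pi_{e_3},\pi_{e_1}\rangle=O(d^2),$$

which is (ii).

For (iii), replace $z_i(0)$ by $z_i(\theta)$ in (15), leaving the $\pi_i$ and the vectors of $A'\cup B'$ unchanged. Append an $(r+1)$st coordinate, equal to $\sigma_i\theta^{N/2}$ for $i\in\{e_3,h_{m+1}\}$ and to zero for all other vertices. By (14), adjacent vectors are now exactly orthogonal. Normalize all vectors to obtain $V_\theta$. Then $X_\theta\in\mathcal C$, $X_0=X$, and $p(X_\theta)=O(\theta^N)$ by (5).

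Since $N/2$ is an integer, this construction is smooth jointly in $\theta$, $T$, the $\sigma_i$, and $V$. Thus $D(X)\to D(\overline X)$. For $X=\overline X$ we have $\langle M,X_\theta\rangle=\theta/\sqrt{1+2\theta^2}$, whose derivative at zero is 1. □

**5.3. Proof of Theorem 1.2.** Let $Q$ be the orthogonal projector onto $\ker\overline X$, and put

$$\mathcal T:=\{Y\in\mathcal L:QYQ=0\}.$$

Since $Q\overline V=0$, we have $D(\overline X)\in\mathcal T$. Let $Z\in\mathcal L$ be the component of $I-\overline X$ orthogonal to $\mathcal T$. Then

$$QZQ=Q(I-\overline X)Q=Q,\qquad\langle Z,D(\overline X)\rangle=0.$$

On $\mathcal L$, the functional $\langle Z,\cdot\rangle$ vanishes on the kernel of $Y\mapsto QYQ$. Hence $\langle Z,Y\rangle=O(\|QYQ\|)$ for $Y\in\mathcal L$. For $X\in\mathcal F$ near $\overline X$, Lemma 5.2(i) gives

$$Q(X-\overline X)Q=Q(V-\overline V)(V-\overline V)^TQ=O(d^2).$$

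Put $W:=Z+M$. By these estimates, Lemma 5.2(ii), and the compactness of $\mathcal F$, there is a constant $K_1>0$ such that

$$|\langle W,X-\overline X\rangle|\le K_1\|X-\overline X\|^2\qquad\text{for all }X\in\mathcal F.\tag{16}$$

Also $QWQ\succeq(1-1/\sqrt2)Q$, so $W$ is positive definite on $\ker\overline X$. We can therefore fix $0<\delta\le1/(4K_1)$ such that

$$C_0:=\overline X+\delta W$$

is positive definite. It lies in $\mathcal C$ because $W\in\mathcal L$. For the input $C_0$ and every $X\in\mathcal F$, (16) gives

$$f(X)-f(\overline X)=\tfrac12\|X-\overline X\|^2-\delta\langle W,X-\overline X\rangle\ge\tfrac14\|X-\overline X\|^2.$$

So $\overline X$ is the unique solution for $C_0$. Moreover,

$$\langle\overline X-C_0,D(\overline X)\rangle=-\delta.$$

By uniqueness and compactness, all global minimizers of (1) tend to $\overline X$ as $C\to C_0$. Hence there is an open ball $\mathcal O$ about $C_0$ with the following property: for $C\in\mathcal O$, Lemma 5.2 applies at every global minimizer $X$, and $\langle X-C,D(X)\rangle<0$. Fix such $C$ and $X$. Along the curve of Lemma 5.2(iii), there are $a,b,\theta_0>0$ with

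$$f(X_\theta)\le f^*-a\theta,\qquad p(X_\theta)\le b\theta^N\qquad(0\le\theta\le\theta_0).\tag{17}$$

By Lemma 2.1(ii), $X$ is not stationary. This proves (i).

For (ii), put $t:=1+\mu+c$. Since $p\le n$ on $\mathcal C$, (3) and (17) give

$$L^*(\mu,c)\le f^*-a\theta+tnb\,\theta^N.$$

Choose $\theta=\theta_1t^{-1/(N-1)}$, where $\theta_1:=\min\{\theta_0,(a/(2nb))^{1/(N-1)}\}$. Then

$$f^*-L^*(\mu,c)\ge\tfrac12a\theta_1\,t^{-1/(N-1)}.$$

Finally, $f(X_{\mu,c})\le L^*(\mu,c)$, whereas $f\ge f^*$ on $\mathcal F$. Since $f$ is Lipschitz on $\mathcal C$, the same lower bound holds for $\operatorname{dist}(X_{\mu,c},\mathcal F)$ with another constant. □

**5.4. The case $r=3$ and consequences for the algorithm.** The preceding proof uses the hypothesis on $\Delta$ only to bound the degree of $G$. For $r=3$ and $m=1$, the graph $G$ is the core graph on 12 vertices, and Table 1 shows that its maximum degree is 3. As $3\le2\Delta-2$ means $\Delta\ge3$, this graph and the input $C_0$ complete the proof of Theorem 1.1(ii). □

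Theorem 1.2 also restricts the sequential method of [7], whatever rule is used to update $U$.

COROLLARY 5.3. *Take $G$ and $C\in\mathcal O$ from Theorem* 1.2. *Let $U^k\in\mathcal U$ be arbitrary, let $\mu_0\ge0$, and let $0<c_k\to\infty$. Suppose that $X^{k+1}$ minimizes $L_{(U^k,\mu_k,c_k)}$ over $\mathcal C$ and that*

$$\mu_{k+1}=\mu_k+c_k\big(n-\langle X^{k+1},U^k\rangle\big).$$

*If $\{X^k\}$ accumulates at a global minimizer of* (1), *then $\mu_k\to\infty$.*

*Proof.* The sequence $\{\mu_k\}$ is nondecreasing. Suppose that it has a finite limit $\mu$. Then $\langle X^{k+1},U^k\rangle\to n$. Comparing gradients shows that $X^{k+1}$ also minimizes the convex function $f-\mu_{k+1}\langle\cdot,U^k\rangle$ over $\mathcal C$. Pass to a subsequence on which $X^{k+1}$ tends to a global minimizer $X$ and $U^k\to U$. The limit satisfies the hypothesis of Lemma 2.1(i), contradicting Theorem 1.2(i). □

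(R4) For fixed $r$, the exponent $2^{-\Theta(n)}$ in Theorem 1.2(ii) is the worst possible, up to the constant in $\Theta(n)$. Kurdyka and Spodzieja [6] proved that a real polynomial map $F$ of degree $k$ in $\nu$ variables satisfies

$$|F(u)|\ge\text{const}\cdot\operatorname{dist}(u,F^{-1}(0))^{k(6k-3)^{\nu-1}}$$

near each of its zeros. Apply this to the quadratic equations $|u_i|^2=1$ and $\langle u_i,u_j\rangle=0$, $ij\in E$. With compactness and (6), every feasible pattern satisfies $\operatorname{dist}(X,\mathcal F)=O(p(X)^{1/\Lambda})$ on $\mathcal C$, where $\Lambda=2\cdot9^{nr-1}$. Since $f$ is Lipschitz on $\mathcal C$, it follows that

$$f^*-L^*(\mu,c)\le\sup_{s\ge0}\big(\text{const}\cdot s^{1/\Lambda}-\mu s\big)=O\big(\mu^{-1/(\Lambda-1)}\big).$$

## 6. Conclusion.

For $r\ge3$, the augmented Lagrangian of Li and Qi is exact for all inputs and all feasible zero patterns of maximum degree at most $\Delta$ precisely when $r\ge2\Delta-1$. In that range every local minimizer is stationary, and a multiplier of order $(\Delta+1)n$ gives exactness when the input is a correlation matrix. For $3\le r\le2\Delta-9$, there are patterns for which the stationarity conditions exclude every global minimizer on an open set of inputs.

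Two questions remain. The first is the exact threshold for the existence of multipliers. The example of section 4 rules out exactness but does not rule out stationarity. Apart from the case $r=3$, our results do not decide whether global minimizers must be stationary when $2\Delta-8\le r\le2\Delta-2$.

The second concerns the range $\Delta+1\le r\le2\Delta-2$. Theorem 1.2 shows that the convergence exponent of (3) can be exponentially small in $2\Delta-r$. We do not know whether, in this range, it has a positive lower bound depending only on $2\Delta-r$.
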